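# A Short Proof of the Convergence Rate of Gossip Gradient Descent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit *gossip gradient descent*, the algorithm of Liu, Liu and Başar by which $N$ agents on a connected graph fit a linear model to i.i.d. streaming data. We give a short, self-contained proof of its $O\big(\sqrt{\log t/((1-\lambda_2)Nt)}\big)$ rate in expectation and in root mean square, where $1-\lambda_2$ is the spectral gap of the expected gossip matrix. The bound holds for every agent and every $t\ge2$, with a constant independent of the network. The step sizes are $\Theta(1/t)$ with a sufficiently large constant. The limit is the true model when the regularizer is zero, and the ridge solution otherwise. We prove that the mean-square error is $O(\log t/t)$ on every connected graph, which suffices because $(1-\lambda_2)N\le 2$. For the private variant with parameter $\epsilon$, the same proof gives mean-square error $O((1+\epsilon^{-2})\log t/t)$.

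## 1 INTRODUCTION

Gossip protocols [1] let a network compute averages through pairwise exchanges alone. When the local quantities keep changing, each agent can feed its latest increment into the exchange, as in running consensus and dynamic average consensus [2, 15]. Gossip gradient descent (GGD) [7] applies this principle to the iterates of local stochastic gradient descent (SGD). Theorem 3.1 of [7] bounds the error of every agent at every time by $O\big(\sqrt{\log t/((1-\lambda_2)Nt)}\big)$. That extended abstract contains no proof. A companion paper [8] treats the private variant; we know it only from its abstract and cannot compare with its arguments.

The usual analysis of distributed estimation and distributed SGD (see, e.g., [6, 9]) studies the network average and the disagreement separately. For GGD, one would bound the local increments, contract the disagreement using the spectral gap, and convolve the two bounds. In its textbook form this leaves a term of order $\sqrt N/((1-\lambda_2)t)$. That term falls below the claimed bound only when $t\log t\gtrsim N^2/(1-\lambda_2)$, so earlier times need a further argument.

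The problem becomes simpler if the spectral gap is left out. The claimed bound is never of smaller order than $\sqrt{\log t/t}$, so it is enough to show that gossip costs at most a logarithm over the mean-square error of a lone agent. We derive one inequality for second moments and use it twice: once summed over time, and once multiplied by time. The argument has no burn-in period and needs no analysis of the network average, no contraction estimate and no concentration inequality.

Two of our tools are borrowed. Expanding a random linear iteration around its mean to obtain a convolution relation for second moments is familiar from least-squares SGD [5, 14] and from Sau's study of the averaging process on the torus [11]. Bounding a maximum by a weighted sum of squared differences, as in Lemma 3.3, is a device of Stein [13]. The closest gap-free results we know are the $O(1/t)$ last-iterate bounds for random projections without an input signal, due to Dereziński and Dong [4] and reproved by Schliserman and Koren [12]. We do not use those results.

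## 2 PROBLEM FORMULATION

We work in the model of [7]. There are $N\ge2$ agents on a simple, undirected, connected graph $G=(V,E)$. At each time $t\ge1$, agent $i$ receives a feature vector $x_i(t)$, uniform on the unit ball of $\mathbb R^d$, and a response
$$y_i(t)=(\theta^*)^\top x_i(t)+z_i(t).$$
The pairs $(x_i(t),z_i(t))$ are i.i.d. over $i$ and $t$, and the noise has mean zero given the feature. The noise is bounded in [7]; we need only $\mathbb E z^2<\infty$. Note that $\mathbb E\,xx^\top=I/(d+2)$. Unmarked norms are Euclidean.

Each agent trains a local model $\theta_i(t)$ from a deterministic prior $\theta_i(0)$, with a regularization parameter $\gamma\ge0$.

> **Algorithm 1 (Local SGD)**
>
> For $t\ge1$, set $\theta_i(t)=\theta_i(t-1)-\eta_t\,g_i(t)$, where $g_i(t)$ is the gradient at $\theta_i(t-1)$ of
> $$\theta\mapsto\big(\theta^\top x_i(t)-y_i(t)\big)^2+\gamma\|\theta\|^2 .$$

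The expected loss has gradient $\mu(\theta-\theta_\gamma)$, where
$$\mu=2\gamma+\frac{2}{d+2},\qquad \theta_\gamma=\frac{\theta^*}{1+(d+2)\gamma}.$$
We make the prescription $\eta_t=\Theta(1/t)$ of [7] precise as
$$\frac at\le\mu\eta_t\le\frac bt\qquad\text{for constants } b\ge a>\tfrac12. \tag{1}$$
This includes the choice $\eta_t=1/(\mu t)$ of [10], to which [7] refers. A lower bound on $a$ is unavoidable: if $\mu\eta_t=a/t$ with $a<1/2$, the initial bias decays only like $t^{-a}$.

The scale of the problem is measured by
$$\rho^2=\max_i\|\theta_i(0)\|^2+\|\theta^*\|^2+\mathbb E z^2 .$$

## 3 GOSSIP GRADIENT DESCENT

Besides its local model, agent $i$ keeps an estimate $\vartheta_i(t)$ that it shares with its neighbors.

> **Algorithm 2 (GGD [7])**
>
> Set $\vartheta_i(1)=\theta_i(1)$ for all $i$. For $t=2,3,\dots$:
> 1. Draw an edge uniformly, independently of the data and of the earlier edges.
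> 2. Its two endpoints replace their shared estimates by the average of the two.
> 3. Every agent $i$ adds $\theta_i(t)-\theta_i(t-1)$ to its shared estimate, obtaining $\vartheta_i(t)$.

We have corrected two indexing slips in [7]. In Eqn. (3) there, agent $j$ should add its own increment. Also, increments must be numbered so that $\theta_i(2)-\theta_i(1)$ is not skipped. Both corrections are needed to preserve $\sum_i\vartheta_i(t)=\sum_i\theta_i(t)$.

Associate with each edge $(i,j)$ the unit vector $(e_i-e_j)/\sqrt2$. Let $u_t$ be the vector of the edge drawn at time $t$, and let $\mathbb E_u$ denote the uniform average over edge vectors $u$. Put
$$W(t)=I-u_tu_t^\top,\qquad L=\mathbb E_u\,uu^\top,\qquad W=\mathbb E\,W(t)=I-L .$$
Stacking the agents' vectors as the rows of $N\times d$ matrices, GGD reads
$$\vartheta(1)=\theta(1),\qquad \vartheta(t)=W(t)\vartheta(t-1)+\theta(t)-\theta(t-1). \tag{2}$$

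The eigenvalues of $W$ lie in $[0,1]$. By connectivity, the eigenvalue $1$ is simple, with the all-ones eigenvector $\mathbf 1$. Let $\lambda_2$ be the next largest eigenvalue. Since $\operatorname{tr}L=1$ and $N-1$ eigenvalues of $L$ are at least $1-\lambda_2$,
$$(1-\lambda_2)N\le \frac{N}{N-1}\le2. \tag{3}$$

**Theorem 3.1.** *Under (1), there is a constant $C$, depending only on $a$, $b$ and $d$, such that for every agent $i$ and every $t\ge2$,*
$$\mathbb E\|\vartheta_i(t)-\theta_\gamma\|^2\le C\rho^2\,\frac{\log t}{t}. \tag{4}$$
*Consequently,*
$$\big\|\mathbb E[\vartheta_i(t)]-\theta_\gamma\big\|\;\le\;\mathbb E\|\vartheta_i(t)-\theta_\gamma\|\;\le\;\rho\sqrt{\frac{2C\log t}{(1-\lambda_2)Nt}} . \tag{5}$$

For $\gamma=0$ we have $\theta_\gamma=\theta^*$, and (5) gives both assertions of [7, Theorem 3.1]. The value of $\gamma$ is left unspecified there. Since $\|\theta_\gamma-\theta^*\|\le(d+2)\gamma\|\theta^*\|$, both assertions also hold with target $\theta^*$ whenever $\gamma$ is at most of the order of the claimed rate. For fixed $\gamma>0$ and $\theta^*\neq0$ they cannot hold with target $\theta^*$ as $t\to\infty$, because the limit is $\theta_\gamma\ne\theta^*$.

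Inequality (5) follows from (3), (4) and Jensen's inequality. Section 3.1 is a complete proof of (4) for agents that share a prior. Section 3.2 adds the one estimate needed if their priors differ.

### 3.1 Proof of Convergence

We begin with the classical bound for a lone agent [3, 10].

**Lemma 3.2.** *For all $t\ge1$, $\ \mathbb E\|\theta_i(t)-\theta_\gamma\|^2\le\sigma^2/t$, where $\sigma^2=C_0\rho^2$ and $C_0$ depends only on $a,b,d$.*

*Proof.* Call the left side $r_t$, and let $\delta=\theta_i(t-1)-\theta_\gamma$. Given the past, $g_i(t)$ has mean $\mu\delta$. Moreover,
$$\|g_i(t)\|\le(d+2)\mu\,\big(\|\delta\|+2\|\theta^*\|+|z_i(t)|\big).$$
Expanding $\|\delta-\eta_tg_i(t)\|^2$ gives, with $K=6b^2(d+2)^2$,
$$r_t\le\Big(1-\frac{2a}t+\frac K{t^2}\Big)r_{t-1}+\frac{K\rho^2}{t^2},\qquad r_0\le2\rho^2. \tag{6}$$
Let $\kappa=a-\frac12$. By (6), we can choose $C_0\ge K/\kappa$ so that the claim holds for $t\le\max\{K/\kappa,\,1+\kappa\}$. For larger $t$, induction gives
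$$r_t\le\Big(1-\frac{1+\kappa}t\Big)\frac{\sigma^2}{t-1}+\frac{\kappa\sigma^2}{t^2}\le\frac{\sigma^2}t. \qquad\square$$

The next lemma is all we need to know about the graph. For a unit vector $v$, an edge vector $u$ and $\tau\ge1$, let
$$h_\tau(v,u)=v^\top W^{\tau-1}u .$$

**Lemma 3.3.** *If $N\ge3$, then for every unit vector $v$,*
$$\mathbb E_u\sum_{\tau\ge1}h_\tau(v,u)^2\le\frac45,\qquad\qquad \mathbb E_u\sup_{\tau\ge1}\ \tau\,h_\tau(v,u)^2\le2 .$$

*Proof.* Since $|E|\ge N-1$, every unit vector $w$ satisfies
$$w^\top Lw\le\frac1{2|E|}\sum_{i<j}(w_i-w_j)^2\le\frac N{2(N-1)}\le\frac34 .$$
Hence every eigenvalue $\lambda$ of $W$ is at least $1/4$. The first quantity in the lemma equals $v^\top\big(\sum_{\tau\ge1} LW^{2\tau-2}\big)v$. The nonzero eigenvalues of this matrix are $(1-\lambda)/(1-\lambda^2)=1/(1+\lambda)\le4/5$.

For the second bound, note that $h_\tau\to0$ because $u\perp\mathbf 1$. Thus $h_\tau=\sum_{j\ge\tau}(h_j-h_{j+1})$. The Cauchy–Schwarz inequality and $\sum_{j\ge\tau}\frac1{j(j+1)}=\frac1\tau$ give
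$$\tau h_\tau^2\le\sum_{j\ge1}j(j+1)\,\big(v^\top W^{j-1}Lu\big)^2 .$$
The right side does not depend on $\tau$, and its average over $u$ is $v^\top\big(\sum_{j\ge1} j(j+1)L^3W^{2j-2}\big)v$. The nonzero eigenvalues of this matrix are $2(1-\lambda)^3/(1-\lambda^2)^3\le2$. $\square$

*Proof of (4) for a common prior.* The local processes $\theta_i(\cdot)$ are i.i.d. Let $m(t)$ be their common mean, and set
$$X(t)=\theta(t)-\mathbf 1m(t)^\top,\qquad Y(t)=\vartheta(t)-\mathbf 1m(t)^\top .$$
By Lemma 3.2, both $\|m(t)-\theta_\gamma\|^2$ and $\mathbb E\|X_i(t)\|^2$ are at most $\sigma^2/t$. It therefore suffices to show that $\mathbb E\|Y_i(t)\|^2=O(\sigma^2\log t/t)$.

Since $W(t)\mathbf 1=\mathbf 1$, recursion (2) gives
$$(Y-X)(s+1)=W\,(Y-X)(s)-LX(s)+\big(W(s+1)-W\big)Y(s).$$
Iterating from $Y(1)=X(1)$, we obtain
$$Y(t)=M(t)+\sum_{s=1}^{t-1}W^{t-1-s}\big(W(s+1)-W\big)Y(s), \tag{7}$$
where
$$M(t)=X(t)-\sum_{s=1}^{t-1}LW^{t-1-s}X(s).$$
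Let $\mathcal V$ be the finite set consisting of the coordinate vectors and the edge vectors. For $v\in\mathcal V$, put $f_v(t)=\mathbb E\|v^\top Y(t)\|^2$.

**Step 1: the data term.** We claim that
$$\mathbb E\|v^\top M(t)\|^2\le16\sigma^2/t\qquad(v\in\mathcal V). \tag{8}$$
The rows of $X$ are centered i.i.d. processes, so for all $w,w'\in\mathbb R^N$,
$$\mathbb E\big\langle w^\top X(r),\,w'^\top X(s)\big\rangle=\langle w,w'\rangle\;\mathbb E\langle X_1(r),X_1(s)\rangle .$$
Expand $v$ in an orthonormal eigenbasis of $W$. The cross terms vanish, and the left side of (8) is a convex combination, over the eigenvalues $\lambda$, of
$$\mathbb E\Big\|X_1(t)-\sum_{s=1}^{t-1}(1-\lambda)\lambda^{t-1-s}X_1(s)\Big\|^2 .$$
The weights $(1-\lambda)\lambda^{t-1-s}$ are nondecreasing in $s$ and sum to at most one, while the bound $\sigma/\sqrt s$ on the $L^2$ norm of $X_1(s)$ decreases. For $t\ge2$, the triangle inequality and Chebyshev's sum inequality therefore bound the $L^2$ norm of the weighted sum by
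$$\frac1{t-1}\sum_{s=1}^{t-1}\frac\sigma{\sqrt s}\le\frac{2\sigma}{\sqrt{t-1}}\le\frac{3\sigma}{\sqrt t}.$$
For $t=1$ the sum is empty. Adding $\sigma/\sqrt t$ for $X_1(t)$ proves (8).

If $N=2$, then $W(t)=W$, so $Y=M$ and we are done. Assume from now on that $N\ge3$.

**Step 2: the second-moment inequality.** Multiply (7) by $v^\top$, and condition on all the data and on the edges drawn up to time $s$. The $s$-th summand is then, up to sign,
$$h_{t-s}(v,u_{s+1})\;u_{s+1}^\top Y(s)$$
minus its conditional mean. The summands are thus orthogonal in $L^2$ to one another and to $v^\top M(t)$, which depends only on the data. Centering does not increase a second moment, and $u_{s+1}$ is independent of $Y(s)$. Hence
$$f_v(t)\le\frac{16\sigma^2}t+\mathbb E_u\sum_{s=1}^{t-1}f_u(s)\,h_{t-s}(v,u)^2 . \tag{9}$$

**Step 3: using the inequality twice.** Fix $T$ and define the finite quantities
$$A=\max_{v\in\mathcal V}\ \sum_{t=1}^T f_v(t),\qquad B=\max_{v\in\mathcal V}\ \max_{t\le T}\ t\,f_v(t).$$
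Sum (9) over $t\le T$. The first bound of Lemma 3.3 gives
$$A\le16\sigma^2(1+\log T)+\tfrac45A,\qquad\text{so}\qquad A\le80\sigma^2(1+\log T).$$
Next multiply (9) by $t$, and write $t=s+(t-s)$ inside the sum. The two bounds of Lemma 3.3 give, for $t\le T$,
$$
\begin{aligned}
t f_v(t)&\le16\sigma^2+\mathbb E_u\sum_{s<t}\big[s f_u(s)\big]\,h_{t-s}^2+\mathbb E_u\sum_{s<t}f_u(s)\,\big[(t-s)h_{t-s}^2\big]\\
&\le16\sigma^2+\tfrac45B+2A .
\end{aligned}
$$
Therefore $B\le80\sigma^2+10A\le880\sigma^2(1+\log T)$. Since $\mathbb E\|Y_i(T)\|^2=f_{e_i}(T)\le B/T$, the proof is complete. $\square$

### 3.2 Unequal Priors

Steps 2 and 3 use only (8) and the independence of the edges from the data. So if the priors differ, we need only recheck (8), with a larger constant. Implied constants below depend only on $a,b,d$.

Define $m$ and $X$ from the run in which every prior is zero, and let $Y=\vartheta-\mathbf 1m^\top$ refer to the actual run on the same data. Then (7) holds with $X+D$ in place of $X$, where $D_i(t)$ is the difference between agent $i$'s local models in the two runs. This difference satisfies
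$$D_i(t)=\big(I-2\eta_t(x_i(t)x_i(t)^\top+\gamma I)\big)D_i(t-1).$$
Its second moment thus obeys (6) without the additive term, which gives $\mathbb E\|D_i(t)\|^2\le e^{2K}\rho^2t^{-2a}$.

Put $\alpha=\min\{a,\frac34\}$, $\ \beta=\frac32-\alpha<1$, and $\ell_\tau=\max_i\|LW^{\tau-1}e_i\|_1$. Since $\|v\|_1\le\sqrt2$ on $\mathcal V$, the contribution of $D$ to $v^\top M(t)$ has $L^2$ norm
$$O(\rho)\Big(t^{-\alpha}+\sum_{s<t}\ell_{t-s}\,s^{-\alpha}\Big).$$
This is $O(\rho\,t^{1-\alpha-\beta})=O(\rho/\sqrt t)$, as required, once we show that $\ell_\tau=O(\tau^{-\beta})$.

Let $q=W^{\tau-1}e_i$, which is a probability vector. The entries of $Lq$ sum to zero, and $(Lq)_j\le L_{jj}q_j$. The set $J=\{j:L_{jj}>1/\tau\}$ has at most $\tau$ elements, because $\operatorname{tr}L=1$. Summing the positive entries of $Lq$ gives
$$\tfrac12\|Lq\|_1\le\frac1\tau+\sum_{j\in J}|(Lq)_j| .$$

Take $n=\lceil\tau^\beta\rceil$, $k=\lceil2/(1-\beta)\rceil$ and $P=I-W^n$. The binomial series gives
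$$L=I-(I-P)^{1/n}=\sum_{l\ge1}c_lP^l,\qquad 0\le c_l\le\frac1n,\qquad\sum_{l\ge1}c_l=1 .$$
The matrix $P$ at most doubles $\ell^1$ norms, so the terms with $l<k$ contribute at most $2^k/n$ to the sum over $J$. On the $\lambda$-eigenspace of $W$, the remaining terms add up to at most $(1-\lambda^n)^k\le n^k(1-\lambda)^k$. Their contribution to $Lq$ therefore has Euclidean norm at most
$$n^k\max_{0\le\lambda\le1}(1-\lambda)^k\lambda^{\tau-1}\le(nk/\tau)^k .$$
By Cauchy–Schwarz on $J$,
$$\tfrac12\ell_\tau\le\frac1\tau+\frac{2^k}n+\sqrt\tau\,\Big(\frac{nk}\tau\Big)^k=O(\tau^{-\beta}).$$
This proves Theorem 3.1 for arbitrary priors. $\square$

## 4 PRIVATE GOSSIP GRADIENT DESCENT

The private variant (PGGD) of [7, 8] perturbs the responses before training. We consider only its accuracy.

> **Algorithm 3 (PGGD [7])**
>
> Add to each response an independent Laplace variable with density proportional to $e^{-\epsilon|\cdot|}$. Run Algorithms 1 and 2 on the perturbed data.

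**Theorem 4.1.** *Under (1), PGGD satisfies, for every agent $i$ and every $t\ge2$,*
$$\mathbb E\|\vartheta_i(t)-\theta_\gamma\|^2\le C\Big(\rho^2+\frac2{\epsilon^2}\Big)\frac{\log t}t ,$$
*where $C$ is the constant of Theorem 3.1.*

*Proof.* The perturbed data follow the model of Section 2 with $\mathbb Ez^2$ increased by $2/\epsilon^2$. Apply Theorem 3.1. $\square$

For fixed $\epsilon$, this improves the rate stated in [7, Theorem 4.1] by a factor of $\sqrt{\log t}$. By (3), it also yields the stated form $O\big(\sqrt{\log^2t/(\epsilon(1-\lambda_2)Nt)}\big)$, with a constant independent of $\epsilon$, whenever $\log t\ge\epsilon+1/\epsilon$.

## REFERENCES

[1] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. 2006. Randomized gossip algorithms. *IEEE Transactions on Information Theory* 52, 6 (2006), 2508–2530.

[2] P. Braca, S. Marano, and V. Matta. 2008. Enforcing consensus while monitoring the environment in wireless sensor networks. *IEEE Transactions on Signal Processing* 56, 7 (2008), 3375–3380.

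[3] K. L. Chung. 1954. On a stochastic approximation method. *Annals of Mathematical Statistics* 25, 3 (1954), 463–483.

[4] M. Dereziński and X. Dong. 2026. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.

[5] M. Dereziński and X. Dong. 2026. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909.

[6] S. Kar and J. M. F. Moura. 2010. Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs. arXiv:1011.1677.

[7] Y. Liu, J. Liu, and T. Başar. 2018. Gossip gradient descent. In *Proceedings of the 17th International Conference on Autonomous Agents and Multiagent Systems (AAMAS 2018)*.

[8] Y. Liu, J. Liu, and T. Başar. 2018. Differentially private gossip gradient descent. In *Proceedings of the IEEE Conference on Decision and Control*.

[9] S. Pu, A. Olshevsky, and I. Ch. Paschalidis. 2019. A sharp estimate on the transient time of distributed stochastic gradient descent. arXiv:1906.02702.

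[10] A. Rakhlin, O. Shamir, and K. Sridharan. 2012. Making gradient descent optimal for strongly convex stochastic optimization. In *Proceedings of the 29th International Conference on Machine Learning*. 449–456.

[11] F. Sau. 2023. Concentration and local smoothness of the averaging process. arXiv:2311.14176.

[12] M. Schliserman and T. Koren. 2026. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[13] E. M. Stein. 1961. On the maximal ergodic theorem. *Proceedings of the National Academy of Sciences* 47, 12 (1961), 1894–1897.

[14] A. Varre, L. Pillaud-Vivien, and N. Flammarion. 2021. Last iterate convergence of SGD for least-squares in the interpolation regime. In *Advances in Neural Information Processing Systems*.

[15] M. Zhu and S. Martínez. 2010. Discrete-time dynamic average consensus. *Automatica* 46, 2 (2010), 322–329.
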